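\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eofex}{\hfill$\blacksquare$}
\newcommand{\IF}{\leftarrow}
\newcommand{\naf}{{\sim}}
\newcommand{\len}[1]{\|#1\|}
\newcommand{\At}{\mathrm{At}}
\newcommand{\Aggr}{\mathrm{Aggr}}
\newcommand{\Body}{\mathrm{Body}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\ok}{\mathrm{ok}}
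\newcommand{\pass}{\mathrm{pass}}
\newcommand{\TOUR}{\mathrm{TOUR}}

\title{Unique Rankings without Arithmetic:\\
Linear One-to-One Translations for Monotone and Convex Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translation-based answer set programming hands a logic program to a
solver built for another formalism. For counting and enumeration, the
translation should have exactly one model per stable model. Janhunen's
tight ordered completion achieves this in linear length, but it needs
integer arithmetic to do so. We show that arithmetic can be dropped.
Every non-disjunctive propositional program whose aggregates are
monotone or convex, and are given by weights or by Boolean circuits,
has a one-to-one translation of linear length into SAT modulo
acyclicity. It follows that such programs can be normalized,
one-to-one, in linear length. This cannot be done rule by rule: for
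some monotone aggregates with $n$ arguments and polynomial-size
circuits, a one-to-one replacement that works in every context has
length $2^{n^{\Omega(1)}}$. For programs made of normal, choice, and
weight rules, with incidence treewidth $k$ and bounds at most
$w\geq 2$, the construction also gives a one-to-one translation into
pure SAT of treewidth $O(k\log(kw))$.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by a logic
program whose \emph{stable models} are the solutions. These models can
be found by translating the program into Boolean satisfiability (SAT)
or one of its extensions. The difficulty is to exclude atoms that
support each other in a circle, and the usual remedy is to make the
solver exhibit an order of derivation. A stable model may admit many
such orders. If the solver is to count, enumerate, or sample stable
models, the translation must single out one of them.

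Existing translations fall into two groups. The first uses \emph{level
rankings}, which record the round in which each atom is derived.
Niemel\"a \cite{Nie08} makes the ranks unique by \emph{strong} ranking
constraints in difference logic. Janhunen \cite{Jan23} extends these
constraints to aggregates. His \emph{tight ordered completion} (TOC)
of a weight constraint program is one-to-one and has linear length.
Uniqueness comes from tests $x_a\leq x_b+1$ on integer ranks. In a
target language without arithmetic, the ranks have to be spelled out
in binary, as in \cite{Jan06}, at the cost of a logarithmic factor.

The second group asks only for an acyclic graph of supporting
dependencies. Gebser, Janhunen, and Rintanen \cite{GJR14} obtain in
this way a linear translation into \emph{SAT modulo acyclicity}, and
Bomanson et al.\ \cite{BGJKS16} cover weight rules. Recent
translations into integer programming and SAT follow this line
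\cite{RJ24,RJ26}. Here one stable model may have many supporting
graphs. The same tension appears for programs of treewidth $k$.
Hecher \cite{Hec22} gives a reduction to SAT of treewidth
$O(k\log k)$ that is not one-to-one, and one of treewidth $O(k^2)$ that
is one-to-one for the subclass of uniquely provable programs.

In this work, we ask how far the target language of TOC can be weakened
while linear length and uniqueness are both kept. We show that one
acyclicity constraint suffices (Theorem~\ref{thm:main}). To our
knowledge, this is new even for normal programs. Each aggregate is
still kept intact and is used three times. We then draw two
consequences. First, aggregates can be removed altogether: the program
has a visibly equivalent \emph{normal} program of linear length
(Theorem~\ref{thm:norm}). Both the normalization of weight rules by
sorting networks \cite{BGJ14} and a binary encoding of TOC lose at
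least a logarithmic factor. An exponential lower bound shows that our
result has no rule-by-rule counterpart for general monotone aggregates
(Theorem~\ref{thm:lower}). Second, normal programs have one-to-one
translations into SAT of treewidth $O(k\log k)$, and this extends to
weight rules with bounds polynomial in $k$ (Theorem~\ref{thm:tw}).

The idea is to replace derivation in parallel rounds by one
depth-first derivation. Rounds need a common clock, and this is what
the arithmetic provides. The run of a sequential procedure, in
contrast, is a Hamiltonian path in a graph of linear size. In a graph
with a Hamiltonian path, acyclicity says precisely that all other arcs
point forward. One constraint can therefore check every claim of the
form ``this happened before that''.

The ingredients are borrowed. The two tests on each aggregate, one for
sufficiency and one against earlier applicability, are those of
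\cite{Jan23}. The procedure is a recursive form of linear-time forward
chaining \cite{DG84}, and its run is laid out as an Euler tour of the
call tree \cite{TV85}. Our contribution is a system of constraints
whose only solution is this tour.

Section~\ref{sec:prelim} fixes the programs and target languages.
Section~\ref{sec:tours} develops the constraints for networks of
monotone functions. Section~\ref{sec:aggr} applies them to programs
with aggregates and treats normalization and its limits.
Section~\ref{sec:tw} turns to treewidth, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{program} $P$ is a finite set of rules of the forms
\begin{align}
a &\IF \Aggr(b_1,\dots,b_n,\naf c_1,\dots,\naf c_m), \label{eq:rule}\\
\{a\} &\IF \Aggr(b_1,\dots,b_n,\naf c_1,\dots,\naf c_m). \label{eq:choice}
\end{align}
Here $a$, the $b_i$, and the $c_j$ are atoms, $\naf$ is default
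negation, and the body literals are distinct. The aggregate
$\Aggr:\{0,1\}^{n+m}\to\{0,1\}$ must be \emph{convex}: if
$x\leq y\leq z$ componentwise and $\Aggr(x)=\Aggr(z)=1$, then
$\Aggr(y)=1$. Monotone aggregates are convex. A rule \eqref{eq:rule}
is \emph{normal} if $\Aggr$ is a conjunction. It is a \emph{weight
rule} if $\Aggr$ tests a sum of non-negative integer weights against a
lower bound and possibly an upper bound \cite{SNS02}. Cardinality
rules have unit weights. A rule \eqref{eq:choice} is a \emph{choice
rule}. The atoms of $P$ form the set $\At(P)$.

We use the semantics of \cite[Section~5.1]{Jan23}, with the usual
reading of choice rules. For $Y,M\subseteq\At(P)$, let $\Body_r(Y,M)$
be the value of the aggregate of $r$ when each $b_i$ is evaluated in
$Y$ and each $\naf c_j$ in $M$. A rule $r$ is \emph{active} in $M$ if
$\Body_r(M,M)=1$ and, in the case of a choice rule, its head is in
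$M$. The set $M$ is a \emph{model} of $P$ if it contains the head of
every active rule. Convexity has the following consequence:
\begin{equation}\label{eq:mono}
\text{if $r$ is active in $M$, then $Y\mapsto\Body_r(Y,M)$ is monotone on
the subsets of $M$.}
\end{equation}
For a model $M$, the operator
\[
\mathbf{T}_M(Y)=\{\text{head of }r\mid r\text{ is active in }M,\
\Body_r(Y,M)=1\}
\]
is thus monotone on the subsets of $M$. The model $M$ is \emph{stable}
if it is the least fixed point of $\mathbf{T}_M$. The reduct in
\cite{Jan23} uses the upward closure of $\Aggr$, but for an active rule
and $Y\subseteq M$, convexity makes that closure agree with
$\Body_r(Y,M)$. For a normal program $Q$, stability of $N$ is the
familiar condition $N=\LM(Q^N)$, where $Q^N$ is the Gelfond--Lifschitz
reduct and $\LM$ denotes the least model.

The \emph{length} of a rule is the number of its atom occurrences plus
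the size of the description of its aggregate. For a conjunction, no
description is needed. For a weight rule, we count the bits of the
weights and bounds. Any other aggregate is given by a Boolean circuit
with gates of fan-in at most two, negations allowed, and we count the
gates. The length $\len{P}$ is the sum over all rules.

Every aggregate has a circuit of size linear in the length of its
rule. For weight rules this is well known \cite{War98}: arrange the
bits of the selected weights in columns and compress each column with
full adders, each of which removes one bit, and at most one half adder.
A circuit is turned into a CNF of linear length by introducing one atom
per gate and defining it by an equivalence. The values of these atoms
are determined by the inputs.

An \emph{acyclicity theory} \cite{GJR14} consists of a CNF $F$ and a
directed multigraph $G$ whose arcs are labeled by literals or by
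$\top$. For an interpretation $I$, let $G_I$ consist of all vertices of
$G$ and the arcs whose labels are true in $I$. Then $I$ is a
\emph{model} if $I\models F$ and $G_I$ is acyclic. The length of the
theory is the length of $F$ plus the number of vertices and arcs.

Finally, a theory or a program is a \emph{one-to-one translation} of
$P$ if its signature includes $\At(P)$ and $N\mapsto N\cap\At(P)$ is a
bijection from its models (for a program, its stable models) onto the
stable models of $P$. With the new atoms hidden, this implies
\emph{visible equivalence} \cite{Jan06}.

\section{Tours and Ordering Constraints}\label{sec:tours}

We first set aside negation and the choice of $M$, and study
derivability alone.

\begin{definition}
A \emph{network} is a finite directed graph without self-loops, whose
vertices and edges we call \emph{nodes} and \emph{wires}. One node,
the \emph{root} $\rho$, has no incoming wires. Every other node $v$
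carries a monotone Boolean function $f_v$ on the subsets of its set
$\In(v)$ of incoming wires, with $f_v(\emptyset)=0$. A set $U$ of nodes
is \emph{closed} if it contains $\rho$ and every $v\neq\rho$ such that
$f_v$ is true on the set of wires from $U$ to $v$. The members of the
least closed set are \emph{derivable}. The network is \emph{founded}
if all nodes are derivable.
\end{definition}

Fix an order $e_1,\dots,e_d$ of the outgoing wires of each node $u$,
and introduce \emph{points} $u_0,\dots,u_d$. The point $u_i$ stands for
the moment at which $u$ has finished with its first $i$ wires. We write
\[
\first(u)=u_0,\qquad \last(u)=u_d,\qquad
\pre(e_i)=u_{i-1},\qquad \post(e_i)=u_i .
\]
Each point is either $\pre(e)$ for exactly one wire or $\last(v)$ for
exactly one node, and not both. Likewise, it is either $\post(e)$ for
exactly one wire or $\first(v)$ for exactly one node.

Each wire $e=(u,v)$ gets two atoms. The atom $\dep(e)$ says that $e$
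is delivered before $v$ is derived. The atom $\crit(e)$ says that $e$
is \emph{critical}, i.e., that its delivery is what derives $v$. Let
$\gap(e)$ abbreviate $\dep(e)\land\neg\crit(e)$. For every node
$v\neq\rho$ we require
\begin{align}
&\crit(e)\rightarrow\dep(e)\qquad(e\in\In(v)), \label{eq:critdep}\\
&\textstyle\sum_{e\in\In(v)}\crit(e)=1, \label{eq:one}\\
&f_v(\{e\in\In(v)\mid\dep(e)\})\ \land\
 \neg f_v(\{e\in\In(v)\mid\gap(e)\}). \label{eq:switch}
\end{align}
The conjuncts of \eqref{eq:switch} have the shape of the weak and
strong ranking constraints of TOC. There, $\dep$ and $\gap$ are defined
by comparing integer ranks. Here, they are tied to a graph $G$ on the
points, which has four arcs for each wire $e=(u,v)$:
\begin{align}
\pre(e)&\longrightarrow\post(e) &&\text{labeled }\top, \label{arc:step}\\
\pre(e)&\longrightarrow\first(v) &&\text{labeled }\dep(e), \label{arc:early}\\
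\first(v)&\longrightarrow\pre(e) &&\text{labeled }\neg\dep(e), \label{arc:late}\\
\last(v)&\longrightarrow\post(e) &&\text{labeled }\crit(e). \label{arc:return}
\end{align}
The \emph{ordering constraints} of the network are
\eqref{eq:critdep}--\eqref{eq:switch} together with the acyclicity of
$G_I$. For the moment, their models are assignments $I$ to the $\dep$
and $\crit$ atoms.

\begin{example}
Take the nodes $\rho,a,b$ and the wires $e_1=(\rho,a)$,
$e_2=(\rho,b)$, $e_3=(a,b)$, $e_4=(b,a)$, with $e_1$ ordered before
$e_2$. Let $f_a$ and $f_b$ be disjunctions. Then
\eqref{eq:critdep}--\eqref{eq:switch} select one incoming wire for $a$
and one for $b$, and make $\dep$ and $\crit$ true just for these.
Three selections are acyclic in the network itself: $\{e_1,e_3\}$,
$\{e_1,e_2\}$, and $\{e_2,e_4\}$. For the first, all arcs of $G_I$
point forward along $\rho_0,a_0,b_0,b_1,a_1,\rho_1,\rho_2$. The second
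yields the path $a_0,a_1,\rho_1,b_0$, which the arc labeled
$\neg\dep(e_3)$ closes into a cycle. The third yields
$\rho_0,\rho_1,b_0,a_0$, closed by the arc labeled $\neg\dep(e_1)$.
Only the first selection survives. \eofex
\end{example}

\begin{proposition}\label{prop:path}
If $I$ is a model of the ordering constraints, then $G_I$ has a
Hamiltonian path from $\first(\rho)$ to $\last(\rho)$. On this path,
the successor of a point is
\begin{enumerate}
\item $\first(v)$, if the point is $\pre(e)$ for a critical wire
      $e=(u,v)$;
\item $\post(e)$, if the point is $\pre(e)$ for a non-critical wire $e$;
\item $\post(e)$, if the point is $\last(v)$ with $v\neq\rho$ and $e$ is
      the critical wire into $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:one}, the three cases assign exactly one successor to each
point except $\last(\rho)$. Each step is an arc of $G_I$: by
\eqref{eq:critdep} and \eqref{arc:early} in the first case, by
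\eqref{arc:step} in the second, and by \eqref{arc:return} in the third.
Each point except $\first(\rho)$ has exactly one predecessor. Indeed,
$\first(v)$ arises only from the critical wire into $v$, and $\post(e)$
arises from the second or the third case according to $\crit(e)$. The
steps therefore form one path from $\first(\rho)$ to $\last(\rho)$
and possibly some disjoint cycles. As $G_I$ is acyclic, there are no
cycles.
\end{proof}

We call this path the \emph{tour} of $I$ and write $\prec$ for the
order in which it visits the points. Every arc of $G_I$ points forward
in $\prec$, since a backward arc would close a cycle. For $e=(u,v)$ we
have $u\neq v$, so $\pre(e)\neq\first(v)$. Hence \eqref{arc:early} and
\eqref{arc:late} give
\begin{equation}\label{eq:dep}
I\models\dep(e)\quad\text{if and only if}\quad\pre(e)\prec\first(v).
\end{equation}
The next proposition shows that the tour never has a choice. For
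$e\in\In(v)$, put
\[
D(e)=\{e'\in\In(v)\mid\pre(e')\preceq\pre(e)\}.
\]

\begin{proposition}\label{prop:crit}
In a model of the ordering constraints, a wire $e\in\In(v)$ is critical
if and only if $f_v(D(e))=1$ and $f_v(D(e)\setminus\{e\})=0$.
\end{proposition}

\begin{proof}
Let $c$ be the critical wire into $v$. The point $\first(v)$ comes
immediately after $\pre(c)$. By \eqref{eq:dep}, the two arguments of
$f_v$ in \eqref{eq:switch} are therefore $D(c)$ and
$D(c)\setminus\{c\}$, so $c$ meets the condition. The sets $D(e)$ for
$e\in\In(v)$ form a chain that grows by one wire at a time. A monotone
function changes its value at most once along a chain, so no other wire
meets the condition.
\end{proof}

\begin{theorem}\label{thm:network}
The ordering constraints of a network have exactly one model if the
network is founded, and none otherwise.
\end{theorem}

\begin{proof}
\emph{A model implies foundedness.} Order the nodes by the positions
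of their first points on the tour. If $\dep(e)$ holds for $e=(u,v)$,
then $\first(u)\preceq\pre(e)\prec\first(v)$ by \eqref{arc:step} and
\eqref{eq:dep}. By \eqref{eq:switch} and monotonicity, $f_v$ is thus
true on the set of wires that reach $v$ from earlier nodes. By
induction, all nodes are derivable.

\emph{There is at most one model.} The tours of two models both start
at $\first(\rho)$. Suppose that they agree up to and including a point
$p\neq\last(\rho)$. If $p=\pre(e)$, then $D(e)$ is the same in both
models. By Proposition~\ref{prop:crit}, so is $\crit(e)$, and hence so
is the successor of $p$. If $p=\last(v)$, then $\first(v)\preceq p$ by
\eqref{arc:step}. The common prefix thus contains $\first(v)$ and its
predecessor, which identifies the critical wire into $v$. Again the
successors of $p$ agree. So the tours coincide. A tour determines the
$\dep$ atoms by \eqref{eq:dep} and the $\crit$ atoms by
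Proposition~\ref{prop:crit}.

\emph{A founded network has a model.} Start with an empty set $D_v$ of
delivered wires for each node $v$. Run $\mathrm{visit}(\rho)$, where
$\mathrm{visit}(u)$ does the following.
\begin{enumerate}
\item Mark $u$ and output $\first(u)$.
\item For each outgoing wire $e=(u,v)$, in the fixed order:
  \begin{enumerate}
  \item add $e$ to $D_v$;
  \item if $v$ is unmarked and $f_v(D_v)=1$, declare $e$ critical and
        call $\mathrm{visit}(v)$;
  \item output $\post(e)$.
  \end{enumerate}
\end{enumerate}
No node is visited twice, so the run terminates. At the end, all wires
leaving marked nodes have been delivered. An unmarked node $v$ then has
$f_v(D_v)=0$, because either $D_v$ is empty or the test failed at the
last delivery to $v$. So the marked nodes form a closed set, and by
foundedness all nodes are marked. Every point is thus output exactly
once, and every wire $e$ is delivered right after $\pre(e)$ is output.

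Make $\crit(e)$ true for the wires declared critical. Make $\dep(e)$
true for $e=(u,v)$ if and only if $\pre(e)$ is output before
$\first(v)$. Then \eqref{eq:critdep} and \eqref{eq:one} hold. The wires
into $v$ that satisfy $\dep$ are those in $D_v$ when
$\mathrm{visit}(v)$ is called, and $f_v$ is true on this set. Without
the critical wire, the set is empty or has failed the preceding test.
This gives \eqref{eq:switch}. Finally, all arcs of $G_I$ point forward
in the output order. For \eqref{arc:step}--\eqref{arc:late} this is
immediate. For \eqref{arc:return}, the call $\mathrm{visit}(v)$ ends
before $\post(e)$ is output.
\end{proof}

\section{The Case of Monotone and Convex Aggregates}\label{sec:aggr}

We now attach a network to a program $P$ and a set
$M\subseteq\At(P)$. Its nodes are $\rho$, the atoms, and the rules of
$P$. There is a wire from $\rho$ to every other node, a wire $(b,r)$
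for each positive body atom $b$ of a rule $r$, and a wire $(r,a)$ for
the head $a$ of $r$. Identifying the wires into a node with their
sources, we define
\begin{align}
f_r(X)&\iff\rho\in X\ \land\
  \bigl(r\text{ is not active in }M\ \lor\ \Body_r(X\cap M,M)\bigr),
  \label{eq:fr}\\
f_a(X)&\iff\rho\in X\ \land\
  \bigl(a\notin M\ \lor\ X\text{ contains a rule active in }M\bigr).
  \label{eq:fa}
\end{align}
These functions are false on $\emptyset$, and they are monotone by
\eqref{eq:mono}. False atoms and inactive rules are derivable from the
root alone, but they never help to derive another node. The nodes and
wires do not depend on $M$, and neither does the graph $G$.

\begin{proposition}\label{prop:stable}
A model $M$ of $P$ is stable if and only if its network is founded.
\end{proposition}

\begin{proof}
Let $L\subseteq M$ be the least fixed point of $\mathbf{T}_M$ and $W$
the set of derivable nodes. We claim that $W\cap M=L$. If $r$ is active
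and $\Body_r(W\cap M,M)=1$, then $r\in W$, and so its head is in
$W\cap M$. Thus $\mathbf{T}_M(W\cap M)\subseteq W\cap M$, which gives
$L\subseteq W\cap M$. Conversely, let $U$ consist of $\rho$, the atoms
in $L$, the atoms outside $M$, the inactive rules, and the active rules
$r$ with $\Body_r(L,M)=1$. Since $U\cap M=L=\mathbf{T}_M(L)$, the set
$U$ is closed. Hence $W\cap M\subseteq L$.

If the network is founded, the claim gives $L=M$. If $L=M$, then
$M\subseteq W$, so all active rules are derivable as well. The
remaining nodes are derivable from $\rho$.
\end{proof}

\begin{definition}
The acyclicity theory $\TOUR(P)$ has the graph $G$ given by
\eqref{arc:step}--\eqref{arc:return}. Its CNF expresses the following
conditions, with $M$ read off the atoms of $P$ and with new atoms
defined as circuit gates:
\begin{enumerate}
\item for each rule $r$, a new atom $\act(r)$ is true if and only if
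      $r$ is active in $M$;
\item $\act(r)\rightarrow a$ for each rule $r$ with head $a$;
\item the formulas \eqref{eq:critdep}--\eqref{eq:switch} for the
      functions \eqref{eq:fr} and \eqref{eq:fa}.
\end{enumerate}
\end{definition}

\begin{example}
For an active rule $r$ of the form $a\IF l\leq\{b_1,\dots,b_n\}$,
formula \eqref{eq:switch} reads
\[
\dep(\rho,r)\ \land\ \sum_i\bigl(b_i\land\dep(b_i,r)\bigr)\geq l\ \land\
\Bigl(\neg\gap(\rho,r)\ \lor\ \sum_i\bigl(b_i\land\gap(b_i,r)\bigr)<l\Bigr).
\]
A solver with pseudo-Boolean constraints can take the two sums as they
stand. \eofex
\end{example}

\begin{example}
Consider the fact $b$, the rules $b\IF a$ and $c\IF a$, and the convex
rule $a\IF 1\leq\{b,c\}\leq 1$. In the order $b,a,c$, each atom has a
rule whose body is satisfied by the set of earlier atoms. Yet
$\{a,b,c\}$ is not stable, because the convex rule is not active in it.
The test $\act(r)$ is therefore needed. It should also be added to the
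formulas for abstract convex aggregates in \cite[Section~5.1]{Jan23},
which accept this interpretation as printed. \eofex
\end{example}

\begin{theorem}\label{thm:main}
For every program $P$ with rules \eqref{eq:rule} and
\eqref{eq:choice}, $\TOUR(P)$ is a one-to-one translation of $P$ of
length $O(\len{P})$. For each of its models $I$, the graph $G_I$ has a
Hamiltonian path.
\end{theorem}

\begin{proof}
Fix $M\subseteq\At(P)$. The first item of the definition determines the
$\act$ atoms, and the second holds exactly if $M$ is a model of $P$. In
that case, Theorem~\ref{thm:network} and
Proposition~\ref{prop:stable} show that the $\dep$ and $\crit$ atoms
have exactly one admissible assignment if $M$ is stable, and none
otherwise. The gate atoms are determined by the others. The
Hamiltonian path is given by Proposition~\ref{prop:path}.

The network has $O(\len{P})$ nodes and wires. The graph $G$ has one
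point per node, one point per wire, and four arcs per wire. Each
aggregate circuit is copied three times, once for $\act(r)$ and twice
in \eqref{eq:switch}. The rest of the formulas for a node $v$,
including \eqref{eq:one}, take $O(|\In(v)|)$ gates.
\end{proof}

If integer variables are available, the theorem gives unique ranks
without any constraint that bounds one rank from above by another rank
plus a constant.

\begin{corollary}
Let $G$ have $h$ points. Replace each arc $p\to q$ with label $\ell$ by
the formula $\ell\rightarrow(x_p<x_q)$, and require $1\leq x_p\leq h$
for each point $p$. The resulting theory has exactly one model,
integer values included, for each stable model of $P$.
\end{corollary}

\begin{proof}
Suitable values exist if and only if $G_I$ is acyclic. They must then
increase strictly along the tour, so they are $1,\dots,h$ in this
order.
\end{proof}

\subsection{Normalization}

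Acyclicity is easily expressed by normal rules; cf.\ \cite{BGJKS16}.
Since the models of $\TOUR(P)$ are already unique, we can go back to
ASP and leave the aggregates behind.

\begin{theorem}\label{thm:norm}
Every program $P$ with rules \eqref{eq:rule} and \eqref{eq:choice} has
a one-to-one translation into a normal program of length
$O(\len{P})$.
\end{theorem}

\begin{proof}
For each atom $x$ of $\TOUR(P)$, take a new atom $\overline{x}$ and the
rules $x\IF\naf\overline{x}$ and $\overline{x}\IF\naf x$. For a literal
$\ell$, let $\ell^c$ be $\overline{x}$ if $\ell=x$, and $x$ if
$\ell=\neg x$. Add the rules
\begin{align*}
&\IF\ell_1^c,\dots,\ell_j^c
  &&\text{for each clause }\ell_1\lor\dots\lor\ell_j,\\
\pass(\alpha)&\IF\ok(p)
  &&\text{for each arc $\alpha$ leaving a point }p,\\
\pass(\alpha)&\IF\ell^c
  &&\text{for each arc $\alpha$ with a label }\ell\neq\top,\\
\ok(q)&\IF\pass(\alpha_1),\dots,\pass(\alpha_j)
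  &&\text{for each point $q$ with incoming arcs }\alpha_1,\dots,\alpha_j,\\
&\IF\naf\ok(q)
  &&\text{for each point }q.
\end{align*}
A headless rule $\IF B$ stands for the normal rule $y\IF B,\naf y$ with
a fresh atom $y$. The length is linear in that of $\TOUR(P)$.

The rules for $x$ and $\overline{x}$ choose an interpretation $I$. The
rules for $\pass$ and $\ok$ are positive and extend $I$ in exactly one
way. In this extension, $\ok(q)$ holds if and only if $q$ is not
reachable from a cycle of $G_I$. The headless rules therefore keep the
extension if and only if $I$ is a model of $\TOUR(P)$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

Together, Theorems~\ref{thm:main} and \ref{thm:norm} and the proof
just given show that programs with convex aggregates, normal programs,
and acyclicity theories can all be translated into one another,
one-to-one and in linear length.

\subsection{Rule-by-Rule Normalization}

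Customary normalization schemes replace one rule at a time, and their
correctness is stated as \emph{visible strong equivalence}
\cite{BJN20}. Our construction instead needs to know which rules use
each atom. This is unavoidable in general. Call a normal program $Q$ a
\emph{replacement} for a rule $r$ if $Q\cup R$ is a one-to-one
translation of $\{r\}\cup R$ for every set $R$ of normal rules over the
atoms of $r$. Visible strong equivalence, with exactly these atoms
visible, implies this property.

We use a theorem of Tardos \cite{Tar88}: there is a polynomial-time
computable family of monotone Boolean functions $A_n$, defined for
infinitely many arities $n$, whose monotone circuits require
$2^{n^{\Omega(1)}}$ gates. Bessiere et al.\ \cite{BKNW09} use monotone
circuits in a similar way to bound decompositions of global
constraints.

\begin{theorem}\label{thm:lower}
The rule $r_n=(a\IF A_n(b_1,\dots,b_n))$ has length $n^{O(1)}$, but
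every replacement for it has length $2^{n^{\Omega(1)}}$.
\end{theorem}

\begin{proof}
The first claim holds because $A_n$ has polynomial-size Boolean
circuits. Let $Q$ be a replacement, $B=\{b_1,\dots,b_n\}$, and
$M=B\cup\{a\}$. For $X\subseteq B$, let $R_X$ consist of the atoms of
$X$ as facts and the rules $b_i\IF a$ for all $i$. Then $M$ is a
stable model of $\{r_n\}\cup R_X$ if and only if $A_n(X)=1$. In
particular, $Q\cup R_B$ has exactly one stable model $N$ that includes
$M$. Note that $\LM(Q^N\cup R_X)\subseteq\LM(Q^N\cup R_B)=N$ for all
$X$. We claim that
\begin{equation}\label{eq:circuit}
A_n(X)=1\quad\text{if and only if}\quad N\subseteq\LM(Q^N\cup R_X).
\end{equation}
If the right side holds, then $N$ is a stable model of $Q\cup R_X$. So
$M$ is a stable model of $\{r_n\}\cup R_X$, and $A_n(X)=1$. Conversely,
if $A_n(X)=1$, then $Q\cup R_X$ has a stable model $N'\supseteq M$.
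Adding facts that are already true preserves stability, so $N'$ is a
stable model of $Q\cup R_B$. Uniqueness gives $N'=N$, and the right
side follows.

The positive program $Q^N$ does not depend on $X$. Unfolding $|\At(Q)|$
rounds of forward chaining turns the right side of \eqref{eq:circuit}
into a monotone circuit in $X$ with $O((\len{Q}+n)^2)$ gates. The
theorem of Tardos completes the proof.
\end{proof}

By Theorem~\ref{thm:norm}, each program $\{r_n\}\cup R_X$ has a
normalization of polynomial length. The exponential cost thus comes
from having to serve all contexts with one replacement.

\section{Translations Toward Pure SAT}\label{sec:tw}

The Hamiltonian path is also useful when acyclicity is encoded by
clauses, because it leaves only one topological order. We illustrate
this with the local orderings of \cite{FH19,Hec22}.

Recall that a \emph{tree decomposition} of a graph assigns a \emph{bag}
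of vertices to each vertex of a tree. Every edge must lie within some
bag, and the bags containing any one vertex must form a non-empty
subtree. The \emph{width} is the largest bag size minus one. For a
program we decompose the \emph{incidence graph}, which joins each rule
to the atoms occurring in it. For a CNF we decompose the \emph{primal
graph}, which joins atoms that share a clause.

\begin{theorem}\label{thm:tw}
Let $P$ consist of normal rules, choice rules with conjunctive bodies,
and weight rules whose bounds are at most $w$, where $w\geq2$. From $P$
and a tree decomposition of its incidence graph of width $k\geq1$, one
can compute in polynomial time a CNF that is a one-to-one translation
of $P$, together with a tree decomposition of width $O(k\log(kw))$.
\end{theorem}

\begin{proof}
Add $\rho$ to all bags. By duplicating bags, make the tree $T$ rooted
and binary, and give each wire and each negative body occurrence a leaf
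of its own whose bag contains the two nodes concerned. Bags now have at
most $k+2$ elements. Let $T_v$ be the subtree of bags containing the
node $v$. In $\TOUR(P)$, order the outgoing wires of each node by the
left-to-right order of their leaves. We build the CNF and its
decomposition on the same tree $T$.

\emph{The Boolean part.} Place each atom $a$ of $P$ in all bags of
$T_a$, and $\act(r)$ in all bags of $T_r$. Place $\dep(e)$, $\crit(e)$,
and a defined atom for $\gap(e)$ in the leaf of $e$. For $e=(\rho,v)$,
place these three atoms in all bags of $T_v$. The formulas
\eqref{eq:critdep} and $\act(r)\rightarrow a$ then lie within leaves.

The other formulas for a node $v$ depend on atoms placed throughout
$T_v$ and on a constant number of comparisons of a sum with a bound of
at most $w$. Each term of such a sum is determined by the atoms in one
leaf of $T_v$. This is clear for weight rules, for \eqref{eq:one}, and
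for the disjunction in \eqref{eq:fa}. For a conjunction, including the
condition on the head of a choice rule, we count the false conjuncts.
For each sum and each $t\in T_v$, introduce a binary counter holding
the sum of the terms in the subtree of $t$, truncated at $w+1$. It is
defined by $O(\log w)$ gates from the term at $t$ or from the counters
of the children of $t$. Place it in the bags of $t$ and its parent, and
its gates in the bag of $t$. Make the comparisons at the top of $T_v$.
This uses $O(k\log w)$ atoms per bag, and all new atoms are determined
by $M$ and the $\dep$ and $\crit$ atoms.

\emph{Distributing the points.} We define a set $K_t$ of points for
each $t\in T$. Let $u$ have the outgoing wires $e_1,\dots,e_d$. Put
$u_0$ and $u_d$ in $K_t$ for all $t\in T_u$. For $0<i<d$, put $u_i$ in
$K_t$ for all $t$ on the path between the leaves of $e_i$ and
$e_{i+1}$. This path lies in $T_u$. The leaves below any edge of $T$
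are consecutive, so at most two of the paths for $u$ use that edge.
Hence at most six of them meet any $t$, and $|K_t|\leq 8(k+2)$. Every
point occupies a subtree of $T$. The ends of the four arcs of a wire
$e$ all belong to $K_t$ for the leaf $t$ of $e$.

\emph{Local orderings.} For each $t$ and $p\in K_t$, introduce a binary
number $\pos_t(p)\in\{1,\dots,|K_t|\}$, and require the following.
\begin{enumerate}
\item For each $t$, the numbers $\pos_t(p)$ are distinct.
\item For adjacent $t,t'$ and $p,q\in K_t\cap K_{t'}$, we have
      $\pos_t(p)<\pos_t(q)$ if and only if $\pos_{t'}(p)<\pos_{t'}(q)$.
\item If an arc $p\to q$ of a wire with leaf $t$ has a true label, then
      $\pos_t(p)<\pos_t(q)$.
\end{enumerate}
These requirements split into conditions on $O(\log(2k))$ atoms each,
and so need $k^{O(1)}$ times a constant number of clauses per tree
vertex and no further atoms. Place the bits of $\pos_t$ in the bags of
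$t$ and its parent. The total width is $O(k\log(kw))$.

\emph{Correctness.} If $I$ is a model of $\TOUR(P)$, the restrictions
of its tour to the sets $K_t$ satisfy the three requirements.
Conversely, suppose that $I$ satisfies the Boolean part and that some
positions satisfy the requirements. Two linear orders that agree on
their common elements have a common linear extension. Process $T$ from
the root downward. Each $K_t$ meets the points handled earlier only
within the set of its parent, and there the orders agree. We thus
obtain one linear order of all points that induces every local order.
All arcs of $G_I$ point forward in it, so $I$ is a model of
$\TOUR(P)$. By Theorem~\ref{thm:main}, $G_I$ has a Hamiltonian path,
and the linear order must be that path. Hence $I$ determines all
positions, and the translation is one-to-one.
\end{proof}

For normal programs, the width is $O(k\log k)$ when $k\geq2$. The same
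bound holds in terms of the primal graph used in \cite{Hec22}, since
incidence treewidth exceeds primal treewidth by at most one. Hecher
proves that, under the exponential time hypothesis, consistency of
normal programs of primal treewidth $k$ cannot be decided in time
$2^{o(k\log k)}\len{P}^{O(1)}$. Under that hypothesis, no
polynomial-time reduction to SAT achieves width $o(k\log k)$, even
without being one-to-one. So uniqueness costs only a constant factor in
the width.

\section{Conclusions}\label{sec:concl}

In this work, we have shown that tight ordered completion does not owe
its uniqueness and linear length to arithmetic. Once the derivation is
made sequential, a single acyclicity constraint enforces both weak and
strong ranking constraints, for all convex aggregates given by weights
or circuits. This yields a linear normalization of whole programs,
whereas normalization rule by rule can be exponential.

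The construction has a price. Its graph has a vertex for every positive
body occurrence, while TOC needs only one integer variable per atom. It
also depends on an arbitrary order of the wires. We make no claim about
propagation strength or solver performance. Two questions remain open.
The first is whether $O(|\At(P)|)$ vertices suffice for a one-to-one
translation of linear length. The second is whether the acyclicity
constraint can itself be removed at linear cost. By
Theorem~\ref{thm:main}, a one-to-one linear CNF encoding of acyclicity
would give one for all programs considered here, and it would only have
to be correct on inputs that contain a tour.

\begin{thebibliography}{99}\small

\bibitem{BKNW09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints.
In \emph{Proc.\ IJCAI}, 2009.

\bibitem{BGJ14}
J.~Bomanson, M.~Gebser, and T.~Janhunen.
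Improving the normalization of weight rules in answer set programs.
In \emph{Proc.\ JELIA}, 2014.

\bibitem{BGJKS16}
J.~Bomanson, M.~Gebser, T.~Janhunen, B.~Kaufmann, and T.~Schaub.
Answer set programming modulo acyclicity.
\emph{Fundamenta Informaticae} 147(1), 2016.

\bibitem{BJN20}
J.~Bomanson, T.~Janhunen, and I.~Niemel\"a.
Applying visible strong equivalence in answer-set program transformations.
\emph{ACM Transactions on Computational Logic} 21(4), 2020.

\bibitem{DG84}
W.~Dowling and J.~Gallier.
Linear-time algorithms for testing the satisfiability of propositional
Horn formulae. \emph{Journal of Logic Programming} 1(3), 1984.

\bibitem{FH19}
J.~Fichte and M.~Hecher.
Treewidth and counting projected answer sets.
In \emph{Proc.\ LPNMR}, 2019.

\bibitem{GJR14}
M.~Gebser, T.~Janhunen, and J.~Rintanen.
Answer set programming as SAT modulo acyclicity.
In \emph{Proc.\ ECAI}, 2014.

\bibitem{Hec22}
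M.~Hecher.
Treewidth-aware reductions of normal ASP to SAT -- Is normal ASP harder
than SAT after all? \emph{Artificial Intelligence} 304, 2022.
arXiv:2210.03553.

\bibitem{Jan06}
T.~Janhunen.
Some (in)translatability results for normal logic programs and
propositional theories.
\emph{Journal of Applied Non-Classical Logics} 16(1--2), 2006.

\bibitem{Jan23}
T.~Janhunen.
Generalizing level ranking constraints for monotone and convex aggregates.
In \emph{Proc.\ ICLP (Technical Communications)}, EPTCS, 2023.

\bibitem{Nie08}
I.~Niemel\"a.
Stable models and difference logic.
\emph{Annals of Mathematics and Artificial Intelligence} 53, 2008.

\bibitem{RJ24}
M.~F.~Rankooh and T.~Janhunen.
Improved encodings of acyclicity for translating answer set programming
into integer programming. In \emph{Proc.\ IJCAI}, 2024.

\bibitem{RJ26}
M.~F.~Rankooh and M.~J\"arvisalo.
SAT-based ASP solving and optimization via a general transitive closure
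framework. In \emph{Proc.\ KR}, 2026.

\bibitem{SNS02}
P.~Simons, I.~Niemel\"a, and T.~Soininen.
Extending and implementing the stable model semantics.
\emph{Artificial Intelligence} 138(1--2), 2002.

\bibitem{Tar88}
\'E.~Tardos.
The gap between monotone and non-monotone circuit complexity is
exponential. \emph{Combinatorica} 8(1), 1988.

\bibitem{TV85}
R.~Tarjan and U.~Vishkin.
An efficient parallel biconnectivity algorithm.
\emph{SIAM Journal on Computing} 14(4), 1985.

\bibitem{War98}
J.~Warners.
A linear-time transformation of linear inequalities into conjunctive
normal form. \emph{Information Processing Letters} 68(2), 1998.

\end{thebibliography}

\end{document}
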